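# Sharp Guarantees for Equal Allocation in the Sequential Construction of k-out-of-n Reliability Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A budget $A$ is to be spent on $n$ components, built one after another, of which at least $k$ must work. A component that receives $x$ works with probability $P(x)$, where $P$ is nondecreasing. Derman, Lieberman and Ross proved that spending $A/n$ on each component is optimal if $\log(1-P)$ is convex. We show that their theorem is the endpoint of a family of sharp bounds.

If $\log(1-cP)$ is convex for some $0<c<1$, equal allocation attains at least the fraction $\min_{j\ge1}\Pr\{\mathrm{Poisson}(jd)\ge j\}$ of the optimal sequential reliability, where $d=-c^{-1}\log(1-c)$. No larger fraction is valid for all $n$ and $k$. If $P$ is only concave, equal allocation attains at least the fraction $\Pr\{\mathrm{Bin}(n,k/n)\ge k\}\ge 1/2$, which is best possible for each $n$ and $k$. As $k$ and $n-k$ grow, the largest possible loss of reliability tends to $0$ for each fixed $c>0$, and to $1/2$ under concavity alone.

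## 1. Introduction

A system of $n$ components works when at least $k$ of them do, where $1\le k\le n$. The components are built in turn. Spending $x$ on a component makes it work with probability $P(x)$, where $P$ is nondecreasing and $P(0)=0$. A policy may base each expenditure on the earlier outcomes, but its total expenditure may never exceed $A$. Let $V$ be the supremum, over all policies, of the probability that the system works. Equal allocation, which spends $A/n$ at every stage, has reliability

$$R=B_{n,k}(P(A/n)),\qquad B_{n,k}(p)=\Pr\{\mathrm{Bin}(n,p)\ge k\}.$$

Derman, Lieberman and Ross [3, Theorem 1] proved that $R=V$ when $\log(1-P)$ is convex. This hypothesis excludes many responses with diminishing returns, among them their own example $P(x)=\min(x,1)$. Our problem is to determine how small $R/V$ can be when the hypothesis is relaxed.

The closest later work that we know is that of Storopoli [6] on $P(x)=\min(x,1)$. It finds the optimal value when the number of stages is unlimited, and shows that a policy conjectured in [3] is optimal for small budgets but not in general. It also gives a sharp factor $2$ between adaptive lower tails and Poisson tails. For independent trials, comparisons with equal probabilities go back to Hoeffding [4] and to Pledger and Proschan [5]. Bentkus [2] bounds the tails of martingales with deterministically bounded differences by constant multiples of binomial tails. Here $n$ is prescribed, the probabilities are chosen adaptively, and the response need not be linear.

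Section 2 introduces a scale of conditions indexed by $c\le1$. The hypothesis of [3] implies the condition for $c=1$, and concavity of $P$ implies it for $c=0$. Section 3 proves a lower bound on $R/V$ for every $c$, which becomes $R=V$ at $c=1$. Section 4 finds the best constant for each $n$ and $k$ when $c\le0$, and the best constant independent of $n$ and $k$ when $0\le c<1$. Section 5 gives a second bound, which is attained for small budgets. The last section shows that $c=0$ is the threshold for asymptotic optimality of equal allocation in large systems.

## 2. A Condition on the Case k = 1

For $c\le 1$ and $u\ge0$ with $cu\le1$, put

$$g_c(u)=-\frac1c\log(1-cu),\qquad g_0(u)=u .$$

In particular $g_1(1)=\infty$. We say that *condition* $C(c)$ holds if

$$\sum_{i=1}^n g_c(P(x_i))\le n\,g_c(P(A/n))\qquad\text{whenever } x_i\ge0,\ \ \sum_{i=1}^n x_i\le A. \tag{1}$$

For $0<c\le1$ this says that equal allocation is optimal for $k=1$ when the response is $cP$. For $c=0$ it says that equal allocation maximizes the expected number of working components. The condition concerns only the given $n$ and $A$, and it does not involve sequential policies.

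When $c<1$ we use the following notation. Let

$$t=1-c,\qquad d=g_c(1),\qquad z\oplus u=z+u-czu,$$

so that $g_c(z\oplus u)=g_c(z)+g_c(u)$. The $\oplus$-sum of $n$ copies of $p$ is

$$y_n(p)=\frac{1-(1-cp)^n}{c},$$

read as $np$ when $c=0$. Put $e_0=0$ and $e_j=y_j(1)=1+t+\dots+t^{j-1}$.

For $y\ge0$ with $cy<1$, consider $n$ trials whose success probabilities $p_i\in[0,1]$ are chosen sequentially, subject to $p_1\oplus\dots\oplus p_n\le y$ on every path. Let $W_{n,k}(y)$ be the supremum of the probability of at least $k$ successes. Then $W_{n,0}=1$, $W_{n,k}=0$ for $k>n$, and $W_{n,k}(e_k)=1$ for $k\le n$.

Call $(u,z)$ a *move at* $y$ if $0\le u\le1$, $z\ge0$ and $z\oplus u=y$. In that case $z\le y$. Conditioning on the first trial gives, for $k\ge1$,

$$W_{n+1,k}(y)=\sup L_{n,k}(u,z),\qquad L_{n,k}(u,z)=uW_{n,k-1}(z)+(1-u)W_{n,k}(z), \tag{2}$$

where the supremum is over the moves at $y$.

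**Proposition 1:**

(a) If $g_c(P(x))$ is concave on $[0,A]$, then $C(c)$ holds.

(b) $C(c)$ implies $C(c')$ for every $c'<c$.

(c) If $c<1$ and $C(c)$ holds, then $V\le W_{n,k}\big(y_n(P(A/n))\big)$.

**Proof:** Part (a) follows from Jensen's inequality and the monotonicity of $P$.

Part (b) is trivial if $P(A/n)=1$. Otherwise all terms in (1) are finite. The ratio $g_{c'}'(u)/g_c'(u)=(1-cu)/(1-c'u)$ decreases in $u$, so $g_{c'}\circ g_c^{-1}$ is increasing and concave. Jensen's inequality again applies.

For (c), apply (1) along each path of a policy. It shows that the probabilities $p_i=P(x_i)$ have $\oplus$-sum at most $y_n(P(A/n))$. ∎

**Remarks:**

(i) For $c>0$ the hypothesis of (a) is that $\log(1-cP)$ is convex. For smooth $P$ and any $c<1$, it reads $(1-cP)P''+c(P')^2\le0$. Negative values of $c$ admit responses that are not concave.

(ii) For $c<1$ the extremal response will be

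$$P_c(x)=\min\Big(\frac{1-e^{-cx}}{c},\,1\Big),\qquad P_0(x)=\min(x,1).$$

It satisfies the hypothesis of (a), because $g_c(P_c(x))=\min(x,d)$.

## 3. The General Case

Let $\pi(\alpha)=(1-(1-c)^\alpha)/c$, read as $\alpha$ when $c=0$. Define

$$b_{n,k}=B_{n,k}(\pi(k/n)),\qquad \kappa_{n,k}=\min\{b_{j+i,\,j}:\ 1\le j\le k,\ 0\le i\le n-k\}.$$

For $c<1$, the number $b_{n,k}$ is the reliability of equal allocation when $P=P_c$ and $A=kd$. That budget buys exactly $k$ components that are certain to work. For $c=1$, all these numbers equal $1$.

**Theorem 1:** *If $C(c)$ holds for some $c\le1$, then $R\ge\kappa_{n,k}V$.*

**Proof:** We may assume $c<1$. The case $c=1$ then follows from Proposition 1(b), since $\kappa_{n,k}\to1$ as $c\uparrow1$.

Define $F_{n,k}$ on $[0,e_n]$ by $F_{n,k}(y_n(p))=B_{n,k}(p)$, and put $K=1/\kappa_{n,k}\ge1$. By Proposition 1(c) it is enough to prove that

$$W_{n,k}(y)\le KF_{n,k}(y),\qquad 0\le y\le e_n. \tag{3}$$

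We use induction on $n$. For $n=1$ both functions equal $y$. Let $n\ge2$. The induction hypothesis and the definition of $\kappa_{n,k}$ give

$$W_{n-1,j}\le KF_{n-1,j}\quad\text{on }[0,e_{n-1}],\qquad j=k-1,\ k, \tag{4}$$

the cases $j=0$ and $j=n$ being trivial.

Write $F=F_{n,k}$, and let $T_w$ be the tangent line to $F$ at $w$. The function

$$s(p)=\frac{tp}{1-cp}$$

increases from $0$ to $1$ on $[0,1]$. Choose $\hat p$ with $s(\hat p)=(k-1)/(n-1)$, and put

$$\hat z=y_{n-1}(\hat p),\qquad m=y_n(\hat p)=\hat z\oplus\hat p .$$

By Lemma 1(a) below, $F$ is convex on $[0,m]$ and concave on $[m,e_n]$. Since $y_n(\pi(k/n))=e_k$, we also have

$$KF(e_k)=Kb_{n,k}\ge1. \tag{5}$$

Finally, define

$$\delta_k(y)=t^{-k}(e_k-y),\qquad\text{and for } y<e_k,\qquad H_{n,k}(y)=\frac{1-W_{n,k}(y)}{\delta_k(y)}.$$

*Case 1: $y\ge e_k$.* Here (3) follows from (5), because $F$ is increasing.

*Case 2: $y<e_k$ and $y\le m$.* Let $(u,z)$ be a move at $y$. Suppose first that $z\le\hat z$, so that $z=y_{n-1}(p)$ with $p\le\hat p$. Both $y$ and $w=y_n(p)$ lie in $[0,m]$. By (4), Lemma 1(b) and convexity,

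$$L_{n-1,k}(u,z)\le KT_w(y)\le KF(y). \tag{6}$$

Now suppose that $z>\hat z$, and put $z_0=\min(\hat z,e_{k-1})$. Then $z_0<z\le y<e_k$, and the two parts of Lemma 2 give

$$L_{n-1,k}(u,z)\le \ell(y),\qquad\text{where } \ell(v)=1-H_{n-1,k}(z_0)\,\delta_k(v).$$

The function $\ell$ is affine, with $\ell(z_0)=W_{n-1,k}(z_0)$ and $\ell(e_k)=1$.

If $z_0=e_{k-1}$, then $z_0\oplus1=e_k$, so there is a move $(u_0,z_0)$ at $y$. Since $W_{n-1,k-1}(z_0)=1$, we have $\ell(y)=L_{n-1,k}(u_0,z_0)$. As $z_0\le\hat z$, (6) gives $\ell(y)\le KF(y)$.

Otherwise $z_0=\hat z<e_{k-1}$, and so $m\le\hat z\oplus1<e_k$. By (4) and Lemma 1(b) with $u=0$, we have $\ell(\hat z)\le KT_m(\hat z)$. By (5) and concavity on $[m,e_k]$, we have $\ell(e_k)\le KF(e_k)\le KT_m(e_k)$. The point $y$ lies between $\hat z$ and $e_k$, and $y\le m$. Hence

$$\ell(y)\le KT_m(y)\le KF(y).$$

Every move at $y$ therefore has value at most $KF(y)$, and (2) gives (3).

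*Case 3: $m<y<e_k$.* By Lemma 2(b),

$$W_{n,k}(y)\le 1-H_{n,k}(m)\,\delta_k(y).$$

The right side is affine in $y$. At $m$ it equals $W_{n,k}(m)$, which is at most $KF(m)$ by Case 2. At $e_k$ it equals $1\le KF(e_k)$. Concavity of $F$ on $[m,e_k]$ gives (3). ∎

It remains to establish the two lemmas, in which $c<1$. The first says that one arbitrary move, followed by equal allocation, traces a tangent to $F_{n,k}$. For linear costs and an unlimited horizon, tangents and chords are used in a related way in [6, Lemma 3].

**Lemma 1:** *Let $n\ge2$, $1\le k\le n$, $0\le p\le 1$, $s=s(p)$, $z=y_{n-1}(p)$ and $w=y_n(p)$.*

(a) $F_{n,k}'(w)=t^{1-k}\binom{n-1}{k-1}s^{k-1}(1-s)^{n-k}$.

(b) $uF_{n-1,k-1}(z)+(1-u)F_{n-1,k}(z)=T_w(z\oplus u)$ *for* $0\le u\le1$.

**Proof:** Put

$$\beta=\binom{n-1}{k-1}p^{k-1}(1-p)^{n-k}.$$

Then $B_{n,k}'(p)=n\beta$ and $y_n'(p)=n(1-cp)^{n-1}$. Since $1-s=(1-p)/(1-cp)$, division gives (a).

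Both sides of (b) are affine in $u$ and equal $B_{n,k}(p)$ at $u=p$. The left side has slope $\beta$. The right side has slope $(1-cz)F_{n,k}'(w)$, which is also $\beta$ because $1-cz=(1-cp)^{n-1}$. ∎

**Lemma 2:** *Let $n\ge0$ and $k\ge1$.*

(a) *If $(u,z)$ is a move at $y<e_k$, then* $1-L_{n,k}(u,z)\ge H_{n,k}(z)\,\delta_k(y)$.

(b) *$H_{n,k}$ is nondecreasing on $[0,e_k)$.*

**Proof:** Since $z\oplus1=1+tz$ and $e_k=1+te_{k-1}$, we have $\delta_{k-1}(z)=\delta_k(z\oplus1)\le\delta_k(z)$. As $\delta_k(z\oplus u)$ is affine in $u$,

$$\delta_k(z\oplus u)=u\,\delta_{k-1}(z)+(1-u)\,\delta_k(z). \tag{7}$$

For each $n$, part (a) therefore follows from

$$1-W_{n,k-1}(z)\ge H_{n,k}(z)\,\delta_{k-1}(z),\qquad k\ge1,\quad 0\le z<e_k. \tag{8}$$

If $z\ge e_{k-1}$, the right side of (8) is nonpositive. Otherwise $k\ge2$, and (8) says that $H_{n,k-1}(z)\ge H_{n,k}(z)$. This is true for $n=0$, where $H_{0,k}=1/\delta_k$.

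Assume (8), and hence (a), for $n$. Let $k\ge 2$, and let $(u,z)$ be a move at $y<e_{k-1}$. By (2), (8) and (7),

$$1-W_{n+1,k}(y)\le uH_{n,k-1}(z)\delta_{k-1}(z)+(1-u)H_{n,k}(z)\delta_k(z)\le H_{n,k-1}(z)\,\delta_k(y).$$

Thus $H_{n+1,k}(y)\le H_{n,k-1}(z)$. Part (a), with $k-1$ in place of $k$, now gives

$$1-L_{n,k-1}(u,z)\ge H_{n,k-1}(z)\,\delta_{k-1}(y)\ge H_{n+1,k}(y)\,\delta_{k-1}(y).$$

Taking the infimum over moves proves (8) for $n+1$. This completes the proof of (a).

Part (b) is clear for $n=0$. Assume it for $n$, let $0\le y'<y<e_k$, and let $(u,z)$ be a move at $y$. Define $h$ on $[z,y]$ by

$$h(z\oplus v)=\frac{1-L_{n,k}(v,z)}{\delta_k(z\oplus v)},\qquad 0\le v\le u.$$

It is a ratio of affine functions with positive denominator, so it is monotone. By (a), $h(z)=H_{n,k}(z)\le h(y)$, so it is nondecreasing.

If $y'\ge z$, then (2) gives $H_{n+1,k}(y')\le h(y')\le h(y)$. If $y'<z$, the move $(0,y')$ and the induction hypothesis give

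$$H_{n+1,k}(y')\le H_{n,k}(y')\le H_{n,k}(z)\le h(y).$$

The infimum of $h(y)$ over all moves at $y$ is $H_{n+1,k}(y)$, and (b) follows. ∎

**Remarks:**

(i) At $c=1$, Theorem 1 recovers the optimality assertion of [3, Theorem 1]. It also shows that, for given $n$ and $A$, equal allocation is sequentially optimal for every $k$ if and only if it is optimal for $k=1$. This equivalence can be deduced from [3] as well, by measuring expenditure on the scale $-\log(1-P)$.

(ii) The proof in [3] averages two consecutive expenditures and thereby increases the number of successes stochastically. For $c<1$ such averaging can lower the reliability. Lemma 2 controls the states in which this happens.

## 4. The Best Constants

**Theorem 2:**

(a) *Let $c\le0$. Under $C(c)$ we have $R\ge b_{n,k}V$, and this constant is best possible for each $n$ and $k$. In particular, for concave $P$,*

$$R\ \ge\ \Pr\{\mathrm{Bin}(n,k/n)\ge k\}\,V\ \ge\ V/2,$$

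*and $1/2$ is the best constant independent of $n$ and $k$.*

(b) *Let $0<c<1$, $d=-c^{-1}\log(1-c)$ and $J=1/(1-(1-c)d)$. Under $C(c)$ we have $R\ge\kappa(c)V$, where*

$$\kappa(c)=\min_{j\ge1}\Pr\{\mathrm{Poisson}(jd)\ge j\}.$$

*The minimum is attained at an integer $j\le J$, and $\kappa(c)$ is the best constant independent of $n$ and $k$.*

*The constants remain best possible when $g_c\circ P$ is required to be concave.*

**Proof:** Taking $P=P_c$ and $A=kd$ gives $V=1$ and $R=b_{n,k}$. In view of Theorem 1, we need only compare the numbers $b_{n,k}$. Since $b_{k,k}=1$, let $n>k$. We keep the notation $F$, $T_w$ and $m$ of Section 3. Put

$$\psi(\alpha)=s(\pi(\alpha))=\frac{t^{-\alpha}-1}{t^{-1}-1},$$

read as $\alpha$ when $c=0$, and let

$$\alpha_0=\frac{k-1}{n-1}<\alpha_1=\frac kn<\alpha_2=\frac k{n-1},\qquad w_i=y_n(\pi(\alpha_i)).$$

Then $w_0<w_1=e_k<w_2$, and $w_i\ge m$ if and only if $\psi(\alpha_i)\ge\alpha_0$. Apply Lemma 1(b) with $(u,z)=(1,e_{k-1})$ and with $(u,z)=(0,e_k)$. This gives

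$$b_{n-1,k-1}=T_{w_0}(e_k)\ \ (k\ge2),\qquad b_{n-1,k}=T_{w_2}(e_k),\qquad b_{n,k}=F(e_k). \tag{9}$$

(a) For $c\le0$ the function $\psi$ is concave, so $\psi(\alpha)\ge\alpha$. All three points $w_i$ thus lie where $F$ is concave. By (9), $b_{n,k}\le b_{n-1,k}$, and $b_{n,k}\le b_{n-1,k-1}$ if $k\ge 2$. Hence $\kappa_{n,k}=b_{n,k}$.

For $c=0$ these inequalities also give $b_{n,k}\ge b_{2N,N}$ for all large $N$. Since $b_{2N,N}\to1/2$, the infimum of the $b_{n,k}$ is $1/2$.

(b) Put $\theta=-\log t>0$ and $\rho=td=\theta/(e^\theta-1)$. Then $0<\rho<1$ and $J=1/(1-\rho)>1$.

*Case 1: $k\le J$.* We claim that $\psi(\alpha_1)\ge\alpha_0$. This is trivial for $k=1$, so let $k\ge2$. The function $v/(e^v-1)$ is convex, and hence so is $\alpha/\psi(\alpha)$. Its limit at $0$ is $1/\rho$ and its value at $1$ is $1$. Therefore $\alpha/\psi(\alpha)\le\alpha+(1-\alpha)/\rho$. Since $k\rho\ge k-1$,

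$$\frac1{\psi(\alpha_1)}\le1+\frac{n-k}{k\rho}\le\frac{n-1}{k-1},$$

as claimed.

It follows that $e_k$ and $w_2$ lie where $F$ is concave, and (9) gives $b_{n,k}\le b_{n-1,k}$. Moreover $n\pi(k/n)\to kd$. Consequently

$$b_{n,k}\downarrow\Pr\{\mathrm{Poisson}(kd)\ge k\}\qquad\text{as } n\to\infty. \tag{10}$$

*Case 2: $k>J$.* Here $k\ge2$. We claim that $F'(e_k)\ge F'(w_0)$. The function $G(v)=\log\int_0^1e^{vx}dx$ is convex, and $\theta G'(-\theta)=1-\rho>1/k$. We have

$$\log\psi(\alpha)=\log\alpha+G(\theta\alpha)-G(\theta),$$

$$\log(1-\psi(\alpha))=\log(1-\alpha)+G(\theta(\alpha-1))-G(-\theta).$$

On $[0,1]$, both $G(\theta\alpha)$ and $G(\theta(\alpha-1))$ have derivative at least $1/k$ with respect to $\alpha$. Lemma 1(a) therefore gives

$$
\begin{aligned}
\log\frac{F'(e_k)}{F'(w_0)}&\ge(k-1)\log\frac{\alpha_1}{\alpha_0}+(n-k)\log\frac{1-\alpha_1}{1-\alpha_0}+\frac{(n-1)(\alpha_1-\alpha_0)}k\\
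&=(k-1)\log\frac k{k-1}-(n-1)\log\frac n{n-1}+\frac1k-\frac1n\\
&=\varphi(1/k)-\varphi(1/n),
\end{aligned}
$$

where

$$\varphi(v)=v-\frac{(1-v)\log(1-v)}v=1+v-\sum_{i\ge1}\frac{v^i}{i(i+1)}.$$

On $(0,1/2]$ we have $\varphi'(v)\ge1-1/(2(1-v))\ge0$. This proves the claim.

Since $F'$ is unimodal, $F'\ge F'(w_0)$ throughout $[w_0,e_k]$. Hence $F(e_k)\ge T_{w_0}(e_k)$, which by (9) says that $b_{n,k}\ge b_{n-1,k-1}$.

Applying Case 2 repeatedly and then (10), we obtain

$$\inf_{n,k}b_{n,k}=\min_{1\le j\le J}\Pr\{\mathrm{Poisson}(jd)\ge j\}.$$

For every $j$, the Poisson probability is the limit of $b_{n,j}$ as $n\to\infty$. Allowing $j>J$ therefore does not lower the minimum. ∎

**Remarks:**

(i) For $c=0$, the monotonicity of $b_{n,k}$ in $n$ is classical; see Anderson and Samuels [1].

(ii) If $3/4\le c<1$, then $J<2$ and $\kappa(c)=1-(1-c)^{1/c}$. If $c=1/2$, then $3<J<4$, and the three candidates are $3/4$, $0.764\ldots$ and $0.784\ldots$. Thus $\kappa(1/2)=3/4$.

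(iii) For $a>1$, let $P(x)=1-(1-x)^a$ on $[0,1]$, with $P=1$ thereafter. This response has an increasing failure rate, so [3, Theorem 1] does not apply. It satisfies the hypothesis of Proposition 1(a) with $c=1-1/a$. For $a=2$, equal allocation therefore attains at least three quarters of the sequential optimum, for all $n$, $k$ and $A$.

(iv) For $0<c<1$, we do not claim that $\kappa_{n,k}$ is best possible for each individual pair $(n,k)$.

## 5. A Second Bound and the Sequential Case $P=P_c$

The constants above cover the least favorable budget. The next bound takes account of the actual budget. Its proof adapts the method of Bentkus [2], in which an indicator is majorized by a convex function before trials are compared.

**Theorem 3:** *Let $c<1$, suppose that $C(c)$ holds, and put $p=P(A/n)$. Then for $r=0,\dots,k-1$,*

$$V\le\frac1{e_{r+1}}\sum_{j=k-r}^n t^{\,j-k+r}B_{n,j}(p). \tag{11}$$

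*If $P=P_c$ and $A\le nd/(n-k+1)$, equality holds for $r=0$. In that case it is optimal to spend $A/n$ per stage until $k-1$ components work, and then to spend all that remains on the next component, if there is one.*

**Proof:** Let $f(i)=e_i$ for $i\ge0$ and $f(i)=0$ for $i<0$. For each integer $l$, define $U_{n,l}$ on $[0,e_n]$ by

$$U_{n,l}(y_n(q))=\mathbb E f(\mathrm{Bin}(n,q)-l+1),\qquad 0\le q\le 1.$$

Since $f(i)-f(i-1)=t^{i-1}$ for $i\ge1$,

$$U_{n,l}=f(1-l)+\sum_{j=\max(l,1)}^n t^{\,j-l}F_{n,j}.$$

Let $n\ge2$. By Lemma 1(a),

$$U_{n,l}'(y_n(q))=t^{1-l}\Pr\{\mathrm{Bin}(n-1,s(q))\ge l-1\},$$

so $U_{n,l}$ is convex. Summing Lemma 1(b) over $j$, with the same weights, shows that the left side of the following inequality is a tangent to $U_{n,l}$ evaluated at $z\oplus u$. Hence

$$uU_{n-1,l-1}(z)+(1-u)U_{n-1,l}(z)\le U_{n,l}(z\oplus u),\qquad 0\le z\le e_{n-1},\quad 0\le u\le1. \tag{12}$$

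Fix $r\ge0$. We show by induction on $n$ that $e_{r+1}W_{n,k}\le U_{n,k-r}$ on $[0,e_n]$ for all $k\ge0$. If $n=1$ or $k=0$, then $W_{n,k}=F_{n,k}$, and the assertion follows from $f(i-k+r+1)\ge e_{r+1}\mathbf 1\{i\ge k\}$.

Otherwise we use (2). A move with $z>e_{n-1}$ can be replaced by the move with $z=e_{n-1}$ and a larger $u$. This leaves both continuation values unchanged and does not lower $L_{n-1,k}$. For the remaining moves, the induction hypothesis and (12) give the assertion. Proposition 1(c) now yields (11).

For the last statement, suppose that the stated policy obtains its $(k-1)$st success at stage $i$, where $i=0$ if $k=1$. Its remaining budget is $(n-i)A/n\le d$. It therefore completes the system with probability

$$y_{n-i}(p)=\mathbb Ef(\mathrm{Bin}(n-i,p)).$$

Conditioning on $i$ shows that its reliability is $\mathbb Ef(\mathrm{Bin}(n,p)-k+1)$, which is the right side of (11) for $r=0$. ∎

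**Remarks:**

(i) For $c=0$, optimality of this policy at small budgets is due to [3] when $k=2$, and to [6, Theorem 14] for general $k$.

(ii) For $0<c<1$, summing the geometric series in (11) gives

$$B_{n,k-r}(P(A/n))\ge\big(1-(1-c)^{r+1}\big)V. \tag{13}$$

Thus, if equal allocation is allowed to fall $r$ components short, its guaranteed fraction of $V$ approaches $1$ geometrically in $r$.

## 6. Large Systems

We finally consider the difference $V-R$. Let $\Delta_{n,k}(c)$ be its supremum over all $P$ and $A$ satisfying $C(c)$, and put $\sigma=\sqrt{k(n-k)/n}$. Note that $\sigma\to\infty$ if and only if both $k$ and $n-k$ tend to infinity.

**Theorem 4:** *If $0<c\le1$ and $\sigma\ge1$, then*

$$\Delta_{n,k}(c)\le\frac{1+c^{-1}\log\sigma}{\sigma}.$$

*If $c\le0$, then $\Delta_{n,k}(c)=1-b_{n,k}$. For fixed $c$, as $\sigma\to\infty$,*

$$\Delta_{n,k}(c)\longrightarrow\begin{cases}0,&0<c\le1,\\ 1/2,&c=0,\\ 1,&c<0.\end{cases}$$

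**Proof:** The case $c=1$ is covered by Theorem 1. Let $0<c<1$ and $r=\lfloor c^{-1}\log\sigma\rfloor$, so that $(1-c)^{r+1}\le1/\sigma$. If $r\ge\sigma$, the bound is trivial. Otherwise $r<\sqrt k\le(k+1)/2$, and so $r\le k/2$.

For $k-r\le j<k$ and any $p$, the standard Stirling bound gives

$$\Pr\{\mathrm{Bin}(n,p)=j\}\le\sqrt{\frac n{2\pi j(n-j)}}\le\frac1\sigma.$$

Together with (13), this yields

$$V-R\le(1-c)^{r+1}+\frac r\sigma\le\frac{1+r}\sigma.$$

Now let $c\le0$. Theorem 2(a) gives $V-R\le(1-b_{n,k})V\le1-b_{n,k}$, with equality for $P=P_c$ and $A=kd$. When $c=0$, the variable $\mathrm{Bin}(n,k/n)$ has mean $k$ and variance $\sigma^2$, so $b_{n,k}\to1/2$ by the central limit theorem.

When $c<0$, the second derivative of $\pi(\alpha)$ on $[0,1]$ is at least $2\gamma$, where $\gamma=(\log t)^2/(2(t-1))>0$. Hence $\alpha-\pi(\alpha)\ge\gamma\alpha(1-\alpha)$, and

$$D:=k-n\pi(k/n)\ge\gamma\sigma^2.$$

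Since $v(1-v)$ is $1$-Lipschitz on $[0,1]$, the variance of $\mathrm{Bin}(n,\pi(k/n))$ is at most $\sigma^2+D$. Chebyshev's inequality gives $b_{n,k}\le(\sigma^2+D)/D^2\to0$. ∎
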